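# Time-Varying Kernel Regression without a Model for the Sampling Times: Asymptotic Normality at Most Covariate Values

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dalderop (2016) gives a central limit theorem for the kernel estimator of a time-varying option pricing function, assuming that trading times are mixing and that pricing errors have mean zero given the trading time. We drop both assumptions. Covariates and errors satisfy strong mixing, moment and density conditions in tick time or another business time. Calendar time is any nondecreasing random time change that leaves a sufficiently long, nondegenerate estimation window, and it may depend on all past and future errors. Under two bandwidth conditions, the studentized local polynomial estimator, centred at its noise-free fit, is asymptotically standard normal outside a set of covariate values of vanishing measure. The exceptional set cannot be removed. One bandwidth condition is necessary, and the other is necessary up to a logarithmic factor. Normality holds at every covariate value if the clock is locally linear and either asymptotically deterministic or, under a further rate condition, non-anticipating with a random speed. The last case covers nearly unstable Hawkes processes.

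Keywords: Kernel Regression, Endogenous Sampling, Strong Mixing, State-Price Density

JEL Codes: C14, G13

## 1 Introduction

The state-price density (SPD) is, up to discounting, the second strike derivative of the call price (Breeden and Litzenberger, 1978). With high frequency quotes it can be tracked through the day by smoothing option prices over time and moneyness. Confidence intervals for such estimates must allow for the fact that the market chooses the observation times.

Theorem 1 of Dalderop (2016) gives a normal limit for the time-varying Nadaraya–Watson estimator with random observation times. It requires the times to have a smooth mean intensity and an integrable covariance density, and to mix jointly with the covariates and errors. Each error must also have mean zero given its observation time. Dalderop (2020) develops this framework for derivatives and for pricing functions driven by diffusive state variables. Our detailed comparisons refer to the 2016 version.

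These assumptions on the times are restrictive. Hardiman et al. (2013) estimate a Hawkes branching ratio close to one for E-mini S&P 500 futures. In that regime the rescaled intensity has a random limit (Jaisson and Rosenbaum, 2015), so the times do not mix. Pricing errors may also provoke trades, and both the time of interest and the time bandwidth are often chosen after seeing the data.

Other limit theorems for time-varying regression use a deterministic grid (Vogt, 2012; Zhang and Wu, 2015) or independently drawn sites (Kurisu, 2022). Delattre and Gaïffas (2011) allow an arbitrary adapted design with martingale difference errors. They obtain risk bounds rather than a limit law, and they note that self-normalized sums need not be tight under stopping.

This paper obtains a normal limit with no model for the sampling times. We keep Dalderop's mixing rate, together with local moment and density bounds, but impose them only in business time. Theorem 1 gives normality at all but a vanishing fraction of covariate values, for any clock that leaves a sufficiently long, nondegenerate window. Its two bandwidth conditions hold whenever the state bandwidth is at most of the order of the time bandwidth. Theorem 2 gives normality at every covariate value for two classes of locally linear clocks. Theorem 3 shows that Theorem 1 is sharp, up to a logarithmic factor in one condition.

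The reason for Theorem 1 is that a single clock must serve all covariate values. It can select a stretch of data that looks unusual at one value, but there are too few stretches for any of them to look unusual at a positive fraction of the values. Bartl and Mendelson (2023) prove a result of this kind for Gaussian matrices. The task here is to obtain exponential concentration from polynomial strong mixing and slightly more than two moments. Coverage across the covariate is an idea of Wahba (1983) and Nychka (1988); see also Hall and Horowitz (2013), where the exceptional points are caused by bias.

Section 2 contains the model and the theorems, Section 3 applies them to the SPD, and Section 4 concludes. All proofs are in the Appendix.

## 2 Time-varying kernel regression with an unrestricted clock

### 2.1 Model

For each $n$, let $(s_i,X_i,\epsilon_i)$ be the points of a marked point process, with *business times* $s_i>0$ and real marks. The interval $(j-1,j]$ of business time is called *cell* $j$, and each cell contains finitely many points. A *clock* is a nondecreasing random function $T_n$ on $(0,\infty)$, which may depend on the marked points in any way. We observe $(t_i,X_i,Y_i)$, where
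$$
t_i=T_n(s_i),\qquad Y_i=m(t_i,X_i)+\epsilon_i. \tag{1}
$$

The clock $T_n(s)=s/n$ gives the setting of Dalderop (2016). In *tick time*, $s_i=i$ and $T_n(s)=t_{\lceil s\rceil}$, where $t_1\le t_2\le\cdots$ are arbitrary random variables. We do not assume $E(\epsilon_i\mid t_i,X_i)=0$.

### 2.2 Estimator

Fix a degree $q\ge0$ and a kernel $K$ supported on $[-1,1]$. The state bandwidth $h$ is nonrandom. The time point $t$ and the time bandwidth $h_t$ may be random, but do not depend on $x$. The *window* is the function $u(s)=(T_n(s)-t)/h_t$, truncated to $[-1,1]$. Put
$$
u_i=u(s_i),\qquad v_i=(X_i-x)/h,\qquad K_i=K(u_i)K(v_i),
$$
and let $P_i$ be the vector of monomials $u_i^jv_i^k$ with $j+k\le q$. With $\Gamma=\sum_iK_iP_iP_i'$, the local polynomial estimator and its noise-free counterpart are
$$
\hat\beta=\Gamma^{-1}\sum_iK_iP_iY_i,\qquad \bar\beta=\Gamma^{-1}\sum_iK_iP_i\,m(t_i,X_i).
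$$
Their target $\beta$ has entries $\beta_{jk}=h_t^jh^k\,\partial_t^j\partial_x^km(t,x)/(j!\,k!)$. For $q=0$, $\hat\beta$ is the Nadaraya–Watson estimator. For a fixed vector $\mathbf e\neq0$, define
$$
Z_n(x)=\frac{\mathbf e'(\hat\beta-\bar\beta)}{\mathrm{se}(x)},\qquad
\mathrm{se}^2(x)=\sum_i(\mathbf e'\Gamma^{-1}P_i)^2K_i^2\,(Y_i-P_i'\hat\beta)^2 . \tag{2}
$$
Set $Z_n(x)=0$ when it is undefined. The denominator is the usual heteroskedasticity-robust standard error.

### 2.3 Random sampling times

Let $N\le n$ be a nonrandom lower bound on the order of the window length. The leading case is $N=nh_t$. Write $I=\{s:|u(s)|<1\}$, and let $|\cdot|$ denote Lebesgue measure.

**Definition.** The windows are *admissible* if for each $\eta>0$ there is an $M$ such that, for large $n$ and with probability at least $1-\eta$,
$$
I\subset(0,Mn],\qquad |I|\ge \frac NM,\qquad
\lambda_{\min}\left(\frac1{|I|}\int_IK(u(s))\big[u(s)^{j+k}\big]_{j,k=0}^q\,ds\right)\ge\frac1M. \tag{3}
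$$

In tick time, (3) can be checked from the time stamps. The window lies within the first $Mn$ observations, contains at least $N/M$ of them, and has a nondegenerate weighted design in time. No intensity or law of large numbers is required.

### 2.4 Asymptotic normality

Let $S$ be a compact interval of positive length inside a bounded open interval $S'$. For an interval $J\subset S'$, put
$$
W_j(J)=\sum_{i\text{ in cell }j}(1+|\epsilon_i|)\,1\{X_i\in J\}.
$$
The following conditions hold uniformly in $n$ and in the cells, for some $p>2$ and $a>2(p-1)/(p-2)$.

**(A1)** There is a filtration $(\mathcal G_j)$ such that the points in cells $1,\dots,j$ are $\mathcal G_j$-measurable. For $k\ge1$, the $\alpha$-mixing coefficient between $\mathcal G_j$ and the points in cells $j+k,j+k+1,\dots$ is at most $Ck^{-a}$.

**(A2)** For every interval $J\subset S'$ and all cells $j,k$,
$$
EW_j(J)^p\le C|J|,\qquad E\sum_{i\ne i'}(1+|\epsilon_i|)(1+|\epsilon_{i'}|)\,1\{X_i,X_{i'}\in J\}\le C|J|^2,
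$$
where $i$ runs over cell $j$ and $i'$ over cell $k$.

**(A3)** There are functions $f_j$ and $\sigma_j^2$ with values in $[1/C,C]$ such that, for Borel sets $J\subset S'$,
$$
E\sum_{i\text{ in cell }j}1\{X_i\in J\}\,(1,\epsilon_i,\epsilon_i^2)=\int_Jf_j(x)\,\big(1,0,\sigma_j^2(x)\big)\,dx .
$$

**(A4)** $K$ is a Lipschitz density that vanishes outside $[-1,1]$, and $m$ is Lipschitz. Also $h\to0$, $Nh\to\infty$, and $h_t\to0$ in probability.

With $p=2+\delta$, the rate in (A1) is equivalent to that in Dalderop's condition (C3). Local stationarity is not needed.

Condition (A2) is a point process version of the usual conditional moment and joint density bounds (Masry and Fan, 1997). It is not implied by Dalderop's printed conditions, and neither are the uniform bounds in (A3). Some restriction on pairs is needed in that setting too. For example, take Poisson times, with marks arriving in independent pairs that share a covariate and have Gaussian errors with correlation $1/2$. The asymptotic variance is then $3/2$ times the usual one.

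Put
$$
r=\frac{p(a+1)}{a+p},
$$
and note that $r>2$.

**Theorem 1.** *Assume (A1)–(A4) and*
$$
h\log(n/N)\to0,\qquad \frac{h\,n^{2/r}}{N}\,(\log n)^{10}\to0. \tag{4}
$$
*Then, for every admissible sequence of windows,*
$$
\sup_z\left|\frac{|\{x\in S:Z_n(x)\le z\}|}{|S|}-\Phi(z)\right|\xrightarrow{p}0, \tag{5}
$$
$$
\int_S\sup_z\big|\mathbb P(Z_n(x)\le z)-\Phi(z)\big|\,dx\to0. \tag{6}
$$
*If $m$ has bounded derivatives of order $q+1$ and $|I|\,h\,(h_t+h)^{2q+2}\xrightarrow{p}0$, then $\bar\beta$ may be replaced by $\beta$ in (2).*

By (6), the normal approximation holds uniformly outside nonrandom subsets of $S$ whose measure tends to zero. By (5), pointwise intervals cover the nominal fraction of the curve in the realized sample. If $N=nh_t$ and $h=O(h_t)$, both conditions in (4) hold automatically. This includes the usual choice $h_t\asymp h\asymp n^{-1/6}$.

More structure on the clock removes the exceptional set. Let $\Lambda_n(y)=|\{s>0:T_n(s)\le y\}|$. In tick time this is the counting process of the observations.

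**Theorem 2.** *Assume (A1)–(A4), with $t$ and $h_t$ nonrandom and $N=nh_t$. Suppose that $\Lambda_n(t-h_t)=O_P(n)$ and*
$$
\sup_{|y|\le1}\big|\Lambda_n(t+yh_t)-\Lambda_n(t-h_t)-N\nu_n(1+y)\big|=o_P(N), \tag{7}
$$
*where $\nu_n>0$ and $\nu_n+1/\nu_n=O_P(1)$. Suppose also that one of the following holds.*

*(a) $\nu_n$ is nonrandom, and $\Lambda_n(t-h_t)=d_n+o_P(N)$ for nonrandom $d_n\ge0$.*

*(b) $\tau=\lfloor\Lambda_n(t-h_t)\rfloor+1$ is a $(\mathcal G_j)$-stopping time, $\nu_n$ is $\mathcal G_\tau$-measurable, and $n^{1/r}h^{1/p}\log n=o(\sqrt{Nh})$.*

*Then $Z_n(x)\xrightarrow{d}\mathrm N(0,1)$ for every $x\in S$.*

*Suppose further that $q=0$, and that $f_j(x')\to f$ and $\sigma_j^2(x')\to\sigma^2$ in probability, uniformly over $|x'-x|\le h$ and the cells that meet $I$, for constants $f$ and $\sigma^2$. Then, with $R(K)=\int K^2$,*
$$
\sqrt{nh_th\,\nu_n}\,(\hat\beta-\bar\beta)\xrightarrow{d}\mathrm N\big(0,R(K)^2\sigma^2/f\big). \tag{8}
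$$

**Example.** The clock $T_n(s)=s/n$ satisfies (a) with $\nu_n=1$. Suppose $(t_i,X_i)$ has mean intensity $n\nu(t)f(t,x)$, and impose Dalderop's smoothness conditions and a symmetric kernel. Lemma 1 in the Appendix shows that $\sum_iK_i\{m(t_i,X_i)-m(t,x)\}$ has variance $O(Nh(h_t+h)^2)$. A Taylor expansion of its mean then gives
$$
\bar\beta=m(t,x)+B(t,x)+o_P\big(h_t^2+h^2+(Nh)^{-1/2}\big),
$$
where $B$ is the bias in equation (15) of Dalderop (2016). Under (A2) and (A3), (8) therefore recovers the limit law in that paper, with variance $R(K)^2\sigma^2(t,x)/\{\nu(t)f(t,x)\}$. □

**Example.** In tick time, suppose $E\Lambda_n(y)=n\int_0^y\nu$ with $\nu$ continuous and positive, and $\sup_{y\le1}\operatorname{Var}\Lambda_n(y)=O(n)$. If $t\in(0,1)$ and $nh_t^2\to\infty$, Chebyshev's inequality and monotonicity give (7) and (a). The times may depend on the errors in any way. □

**Example.** In tick time, let $\Lambda_n$ have intensity $\lambda_n$ in a filtration $(\mathcal F_y)$, and let (A1) hold for $\mathcal G_j=\mathcal F_{t_j}$. Suppose $\lambda_n/n$ converges weakly in the Skorokhod topology to a continuous process that is almost surely positive at $t\in(0,1)$. Lenglart's inequality gives (7) with $\nu_n=\lambda_n(t-h_t)/n$. The measurability requirements in (b) hold because $\tau$ indexes the first observation after $t-h_t$.

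The nearly unstable Hawkes processes in Theorem 2.2 of Jaisson and Rosenbaum (2015) have such a limit, namely a Cox–Ingersoll–Ross diffusion. The estimator in (8) is then mixed normal. For $h_t=h=n^{-1/6}$ and geometrically mixing marks, the rate condition in (b) holds if $p>5/2$. □

### 2.5 Sharpness

**Theorem 3.** *Let $q=0$, $\mathbf e=1$ and $m=0$. Assume (A4), with $t$ and $h_t$ nonrandom and $N=nh_t$ an integer. Each of the following occurs for some marks satisfying (A1)–(A3) and some admissible windows.*

*(a) For any given $x_0\in S$, $Z_n(x_0)\xrightarrow{p}\infty$.*

*(b) If $h\log(n/N)\not\to0$, both (5) and (6) fail.*

*(c) If $hn^{2/r}/N\not\to0$, both (5) and (6) fail.*

Take $h_t\asymp n^{-\gamma_t}$ and $h\asymp n^{-\gamma_x}$, with positive exponents whose sum is below one. Theorems 1 and 3 show that, for the Nadaraya–Watson estimator, (5) and (6) hold for all marks satisfying (A1)–(A3) and all admissible windows if and only if
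$$
\gamma_t-\gamma_x<1-2/r .
$$

## 3 Estimating the state-price density

Let $Y_i$ be the undiscounted call price divided by the futures price, and let $X_i$ be moneyness. Under the homogeneity assumption in Dalderop (2016, Section 3.2), the SPD of the gross return is $\partial_x^2m(t,x)$. The unconstrained local cubic fit gives the intervals
$$
2h^{-2}\big(\hat\beta_{02}\pm1.96\,\mathrm{se}(x)\big),
$$
where $\mathbf e$ selects the coefficient $\hat\beta_{02}$.

Assume (A1)–(A4) and that $m$ has bounded fourth derivatives. Take $h=n^{-\gamma}$ with $1/10<\gamma<1/6$, and $N=nh$. Let the windows be admissible, with $h_t=O_P(h)$ and $|I|=O_P(N)$. By Theorem 1, the fraction of $S$ on which these intervals contain the SPD converges in probability to 95%.

This remains true when $h_t$ is a plug-in or cross-validated bandwidth that meets these requirements. It also remains true when $t$ is chosen as the moment of the largest estimated change in the SPD. Neither choice requires a correction to the critical value.

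## 4 Conclusion

When covariates and errors satisfy (A1)–(A3) in business time, inference across the covariate needs no model for the trading times. Admissible windows and the bandwidth conditions (4) suffice. Inference at one prescribed covariate value does need a restriction on the clock, and Theorem 2 gives two that do not require the trading times to mix. We have not treated data-driven state bandwidths or pricing functions with diffusive time variation.

## Appendix

We use two published tools. The first is the covariance inequality for strong mixing (Davydov, 1968; Rio, 2017, Chapter 1). If $U$ is $\mathcal G$-measurable and $\alpha$ is the mixing coefficient between $\mathcal G$ and $V$, then
$$
|\operatorname{Cov}(U,V)|\le C\alpha^{1-2/p}\|U\|_p\|V\|_p,\qquad E|E(V\mid\mathcal G)-EV|\le C\alpha\|V\|_\infty. \tag{9}
$$
The second is Freedman's (1975) inequality. For real martingale differences $d_k$ with conditional variances $\varsigma_k^2$,
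$$
\mathbb P\Big(\max_l\sum_{k\le l}d_k\ge z,\ \sum_k\varsigma_k^2\le v,\ \max_kd_k\le b\Big)\le\exp\Big(-\frac{z^2}{2(v+bz)}\Big). \tag{10}
$$
This is his supermartingale bound applied to $\min(d_k,b)$.

Write $\bar W_j(x)=W_j([x-h,x+h])+h$ and $U_j=1+W_j(S')$. Since $W_j$ takes values in $\{0\}\cup[1,\infty)$, (A2) gives, for $1\le b\le p$ and $j\ne k$,
$$
E\bar W_j^b\le Ch,\qquad E\bar W_j\bar W_k\le Ch^2,\qquad \int_S\bar W_j\,dx\le ChU_j,\qquad EU_j^p\le C. \tag{11}
$$
An *array* is a family of real, centred variables $\zeta_j(x)$ with $|\zeta_j(x)|\le C\bar W_j(x)$, each a measurable function of $x$ and the points in cell $j$.

### A.1 Fixed sets of cells

The first lemma uses the telescoping method and maximal inequality argument in Rio (2017). Bosq et al. (1999) apply this method to kernel estimators.

**Lemma 1.** *Let $\zeta$ be an array, $B$ a finite nonrandom set of $|B|$ cells, and $L\ge N/C$. Uniformly in $B$, $L$ and $x\in S$,*
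$$
E\max_k\Big|\sum_{j\in B,\,j\le k}\zeta_j\Big|^2\le C|B|h, \tag{12}
$$
$$
\Big|E\exp\Big(\mathrm i\sum_{j\in B}\frac{\zeta_j}{\sqrt{Lh}}\Big)-\exp\Big(-\sum_{j\in B}\frac{E\zeta_j^2}{2Lh}\Big)\Big|\le o(1)\,\frac{|B|}L. \tag{13}
$$

*Proof.* Set $\zeta_j=0$ outside $B$. Let $U$ be $\mathcal G_j$-measurable and $V$ a function of cell $k>j$, with $|U|\le\bar W_j$ and $|V|\le\bar W_k$. By (9) and (11),
$$
|\operatorname{Cov}(U,V)|\le C\min\{h^2,\ h^{2/p}(k-j)^{-a(1-2/p)}\}. \tag{14}
$$
Let $\omega=1-2(p-1)/\{a(p-2)\}>0$. Splitting at lag $h^{\omega-1}$ shows that the sum of this bound over all lags is $O(h^{1+\omega})$. In particular, the partial sums $\Sigma_k$ of the array satisfy $E\Sigma_k^2\le C|B|h$.

Let $\Sigma_k^*=\max(0,\Sigma_1,\dots,\Sigma_k)$. Summing the inequalities $\Sigma_k^{*2}-\Sigma_{k-1}^{*2}\le2\Sigma_k(\Sigma_k^*-\Sigma_{k-1}^*)$ by parts gives
$$
\Sigma_l^{*2}\le4\Sigma_l^2-4\sum_{j<k\le l}(\Sigma_j^*-\Sigma_{j-1}^*)\zeta_k .
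$$
Since $|\Sigma_j^*-\Sigma_{j-1}^*|\le|\zeta_j|$, (14) bounds the expectation of the double sum by $C|B|h$. The same argument for $-\zeta$ gives (12).

For (13), put $y_j=\zeta_j/\sqrt{Lh}$ and $\Pi_k=\exp(\mathrm i\sum_{j\le k}y_j)$. Expand $\Pi_{k-1}$ into its increments, which are bounded by the $|y_j|$. Then (14) gives $|\operatorname{Cov}(\Pi_{k-1},e^{\mathrm iy_k}-1)|\le Ch^\omega/L$. With $b=\min(p,3)$, we also have
$$
|Ee^{\mathrm iy_k}-e^{-Ey_k^2/2}|\le Ch(Lh)^{-b/2}+CL^{-2}=o(1/L).
$$
Hence $|E\Pi_k-e^{-Ey_k^2/2}E\Pi_{k-1}|=o(1/L)$ for $k\in B$. Iterating proves (13). □

### A.2 Bounds that hold for all locations

Assume (4) in this subsection and the next, and fix $M$. A *frame* of scale $L$ is an interval $(bL,(b+2)L]$, where $L\in[N/M,2Mn]$ is a power of two and $b$ is an integer with $0\le bL\le Mn$. There are $O(n/L)$ frames at each of $O(\log n)$ scales, and $O(n/N)$ frames in total. Every interval $I$ satisfying (3) lies in a frame with $L/2<|I|\le L$. **In A.2 and A.3, all $o_P(1)$ terms are uniform over frames.**

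Set
$$
g=\lceil n^{1/(a+1)}\log n\rceil,\quad \ell=g\lceil\log n\rceil,\quad \delta_n=(\log n)^{-2},\quad \rho=(h/N)^{1/2}\ell^{1-1/p}n^{1/p}.
$$
By (4), $\rho=o((\log n)^{-3})$. Also $\ell/N\le\rho/\sqrt{Nh}=o(\delta_n)$.

A *block* $B$ consists of at most $\ell$ consecutive cells in $(0,5Mn]$. Put $D(B)=(h/N)^{1/2}\sum_{j\in B}U_j$. By Hölder's inequality,
$$
D(B)^p\le\rho^pn^{-1}\sum_{j\in B}U_j^p .
$$
Since $(\rho/\delta_n)^p=o(\delta_n)$, Markov's inequality gives
$$
\mathbb P\big(\max_BD(B)>\delta_n\big)\to0,\qquad \sum_k\mathbb P\big(D(B_k)>\delta_n\big)=o(\delta_n)\ \text{ for disjoint blocks }B_k. \tag{15}
$$

A *chain* is a nonrandom increasing sequence of blocks $B_1,B_2,\dots$ in a frame, separated by gaps of at least $g$ cells. Assign one chain and one array to each frame, and put
$$
\xi_k(x)=(Lh)^{-1/2}\sum_{j\in B_k}\zeta_j(x).
$$
Let $E_k$ denote conditional expectation given $\mathcal G_j$, where $j$ is the last cell of $B_{k-1}$, and let $E_1=E$. A variable with index $k$ is *predictable* if it is measurable with respect to this $\sigma$-field.

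**Lemma 2.** *(a) Let $H_k$ be a function of the points in $B_k$, with $0\le H_k\le CD(B_k)$ and $\sum_kEH_k\le C$. Then $\sum_kH_k\le\sum_kEH_k+o_P(1)$.*

*(b) Let $\chi(z)$ be either $e^{\mathrm iz}-1$ or the truncation of $z$ to $[-1,1]$. If $\Psi_k(x)$ is predictable and $|\Psi_k|\le1$, then*
$$
\max_l\Big|\sum_{k\le l}\int_S\Psi_k\,\{\chi(\xi_k)-E\chi(\xi_k)\}\,dx\Big|=o_P(1).
$$

*Proof.* The chains together contain $O(n\log n/g)$ blocks. For each block take a uniformly bounded function $V_k$ of its points. By (9),
$$
E\sum_{\text{frames}}\sum_k|E_kV_k-EV_k|\le Cn(\log n)\,g^{-a-1}\le C(\log n)^{-a}=o(\delta_n), \tag{16}
$$
because $a>2$.

We start with (b). Write $\chi_k=\chi(\xi_k)$ and
$$
\mathcal R_k=\int_S|(E_k-E)\chi_k(x)|\,dx+\iint_{S^2}\big|(E_k-E)\{\chi_k(x)\overline{\chi_k(y)}\}\big|\,dx\,dy .
$$
Let $\mathcal E$ be the event that $\max_BD(B)\le\delta_n$ and that the sum of all $\mathcal R_k$ over all frames is at most $\delta_n$. By (15), (16) and Fubini's theorem, $\mathbb P(\mathcal E)\to1$. It therefore suffices to bound on $\mathcal E$ the martingale with differences $\Delta_k-E_k\Delta_k$, where $\Delta_k=\int_S\Psi_k\chi_k\,dx$.

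Define $H_k^*=\int_S\min(\xi_k^2,|\xi_k|)\,dx$. By (11) and (12),
$$
H_k^*\le\int_S|\xi_k|\,dx\le CD(B_k),\qquad EH_k^*\le C|B_k|/L. \tag{17}
$$
Both choices of $\chi$ satisfy
$$
|\chi(z)|\le2\min(1,|z|),\qquad |\chi(z)-\chi'(0)z|\le2\min(z^2,|z|).
$$
Since $E\xi_k=0$, it follows that on $\mathcal E$
$$
|\Delta_k|\le C\delta_n,\qquad |E_k\Delta_k|\le2EH_k^*+\mathcal R_k\le C\delta_n .
$$

Next write $|\Delta_k|^2$ as a double integral. With the supremum taken over nonrandom functions $|\psi|\le1$,
$$
E_k|\Delta_k|^2\le\sup_\psi E\Big|\int_S\psi\chi_k\Big|^2+\mathcal R_k
\le C\sup_\psi E\Big|\int_S\psi\xi_k\Big|^2+CE\min(H_k^*,1)^2+\mathcal R_k .
$$
The centred variable $\int_S\psi\zeta_j$ is bounded by $ChU_j$, and $a(1-2/p)>1$. By (9), the first term on the right is thus at most $Ch|B_k|/L$. The second is at most $C\delta_nEH_k^*+C\,\mathbb P(D(B_k)>\delta_n)$. Using (15) and (17), we obtain
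$$
\sum_kE_k|\Delta_k|^2\le C(h+\delta_n)\quad\text{on }\mathcal E .
$$

Apply (10) to the real and imaginary parts of the martingale, with both signs. For fixed $z>0$, the probability that $\mathcal E$ occurs and the martingale exceeds $z$ in modulus in some frame is at most
$$
C\,\frac nN\exp\Big(-\frac{c_z}{h+\delta_n}\Big),\qquad c_z>0.
$$
This tends to zero, because $h+\delta_n\to0$ and $(h+\delta_n)\log(n/N)\to0$. Part (b) follows.

For (a), let $H_k'=\min(H_k,C\delta_n)$. By (15), all $H_k$ equal $H_k'$ with probability tending to one. By (16), $\sum_kE_kH_k'\le\sum_kEH_k+\delta_n$ in all frames, again with probability tending to one. On that event $\sum_kE_kH_k'^2\le C\delta_n$. Apply (10) and the same union bound to $H_k'-E_kH_k'$. □

For functions of $x$, write $\|F\|_1=\int_S|F|\,dx$ and $\|F\|_0=\int_S\min(1,|F|)\,dx$.

**Lemma 3.** *Assign one array to each frame.*

*(a) Fix $\eta\in(0,2]$, and choose in each frame a nonrandom interval $B$ of at most $\eta L$ cells. Then, with $C$ independent of $\eta$,*
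$$
\max_l\Big\|(Lh)^{-1/2}\sum_{j\in B,\,j\le l}\zeta_j\Big\|_1\le C\sqrt\eta+o_P(1).
$$

*(b) For nonrandom functions $|\psi_n|\le1$, with both sums taken over the frame,*
$$
\int_S\psi_n\Big\{\exp\Big(\mathrm i\sum_j\frac{\zeta_j}{\sqrt{Lh}}\Big)-\exp\Big(-\sum_j\frac{E\zeta_j^2}{2Lh}\Big)\Big\}dx=o_P(1).
$$

*Proof.* First take a chain with at most $\eta L$ cells. By (17) and Lemma 2(a), $\sum_kH_k^*\le C\eta+o_P(1)$. Let $\chi$ be the truncation, $V_l=\sum_{k\le l}\chi(\xi_k)$, and $\varphi(z)=\sqrt{\eta+z^2}$. Since $|\varphi'|\le1$ and $\varphi''\le\eta^{-1/2}$, Taylor's formula gives
$$
\|V_l\|_1\le|S|\sqrt\eta+\sum_{k\le l}\int_S\varphi'(V_{k-1})\chi(\xi_k)\,dx+\eta^{-1/2}\sum_kH_k^* .
$$
We have $\|E\chi(\xi_k)\|_1\le EH_k^*$, so Lemma 2(b) bounds the middle term by $C\eta+o_P(1)$. Also $\|\xi_k-\chi(\xi_k)\|_1\le H_k^*$. Therefore
$$
\max_l\Big\|\sum_{k\le l}\xi_k\Big\|_1\le C\sqrt\eta+o_P(1). \tag{18}
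$$

For (a), cut $B$ into blocks of $g$ cells, the last possibly shorter. The odd blocks and the even blocks form two chains, and (18) applies to each. By (15), an incomplete block contributes $O_P(\delta_n)$.

For (b), cut the frame into alternating blocks of $\ell$ and $g$ cells. The short blocks form a chain with $o(L)$ cells. By (18) and (11), they can be removed from both exponents. For the chain of long blocks, let $\phi_k(x)=Ee^{\mathrm i\xi_k(x)}$. Then
$$
e^{\mathrm i\sum_k\xi_k}-\prod_k\phi_k=\sum_k\Big(e^{\mathrm i\sum_{l<k}\xi_l}\prod_{l>k}\phi_l\Big)\big(e^{\mathrm i\xi_k}-\phi_k\big).
$$
By Lemma 2(b), the integral of this expression against $\psi_n$ is $o_P(1)$. By (13), $\prod_k\phi_k$ differs from the Gaussian term by $o(1)$, uniformly in $x$. □

### A.3 Proof of Theorem 1

We show that, for each real $\theta$ and all nonrandom functions $|\psi_n|\le1$,
$$
\int_S\psi_n(x)\big\{e^{\mathrm i\theta Z_n(x)}-e^{-\theta^2/2}\big\}\,dx\xrightarrow{p}0. \tag{19}
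$$
By admissibility, we may fix $M$ and work on the event (3). Choose a frame containing $I$ with $L/2<|I|\le L$, and define
$$
\hat A=\frac{\sum_iK_iP_i\epsilon_i}{\sqrt{Lh}},\qquad
\hat G=\frac{\sum_iK_iP_iP_i'}{Lh},\qquad
\hat\Omega=\frac{\sum_iK_i^2P_iP_i'\epsilon_i^2}{Lh}.
$$

*Step 1: replacing the window by a step function.* Fix a power of two $Q$, and cut each frame into $Q$ equal pieces. For $\vartheta\in[-1,1]^Q$, replace $u$ by the step function that equals $\vartheta_l$ on piece $l$, and sum only over the frame. Let $A_\vartheta$ be the resulting version of $\hat A$. Let $G_\vartheta$ and $\Omega_\vartheta$ be the expectations of the resulting versions of $\hat G$ and $\hat\Omega$, with the frame and $\vartheta$ held fixed.

Let $\hat\vartheta$ list the values of $u$ at the right endpoints of the pieces. We claim that, with $C$ independent of $Q$,
$$
\|\hat A-A_{\hat\vartheta}\|_1+\|\hat G-G_{\hat\vartheta}\|_1+\|\hat\Omega-\Omega_{\hat\vartheta}\|_0\le CQ^{-1/2}+o_P(1),\qquad \|\hat A\|_1\le C+o_P(1). \tag{20}
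$$

For the moment, replace $\epsilon_i^2$ by $\min(\epsilon_i^2,\kappa^2)$ with $\kappa$ fixed. Before normalization, each entry of $\hat A$, $\hat G$ and $\hat\Omega$ has the form $\sum_iw(s_i)b_i(x)$. Here $w$ is a fixed Lipschitz function of $u$, and $b_i(x)$ depends only on $(v_i,\epsilon_i)$. Since $u$ is monotone, the total variation of $w$ is at most $C$, whatever the clock.

Write the sum of the $b_i$ over cell $j$ as its mean $\mu_j$ plus an array $\zeta_j$. Neither depends on the clock. If $\bar w$ is the step version of $w$, then
$$
\sum_i(w-\bar w)(s_i)\,b_i=\sum_i\{w(s_i)-w(\lceil s_i\rceil)\}\,b_i+\sum_j(w-\bar w)(j)\,\zeta_j+\sum_j(w-\bar w)(j)\,\mu_j. \tag{21}
$$
We bound the three sums in turn.

- The first has norm at most $Ch\max_jU_j$, which is $o_P(\sqrt{Lh})$ by (15).
- In the second, sum by parts within each piece. By Lemma 3(a) and the variation bound, its norm is at most $\{CQ^{-1/2}+o_P(1)\}\sqrt{Lh}$.
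- The third vanishes for $\hat A$ by (A3). Otherwise it is at most $CLh/Q$, with $C$ independent of $\kappa$.

Lemma 3(a) also shows that the step versions of $\hat G$ and of the truncated $\hat\Omega$ are within $O_P((Lh)^{-1/2})$ of their means. Constants that depend on $\kappa$ enter only terms of this order. The bound on $\|\hat A\|_1$ follows by taking $Q=1$.

It remains to remove the truncation. It changes $\Omega_\vartheta$ by at most $C\kappa^{2-p}$. It changes $\hat\Omega$ by at most $C\sum_jr_j(x)$, where
$$
r_j(x)=(Lh)^{-1}\sum_{i\text{ in cell }j}\epsilon_i^2\,1\{|\epsilon_i|>\kappa,\ |v_i|\le1\}.
$$
We have $Er_j\le C\kappa^{2-p}/L$ and $\min(1,r_j)\le\sqrt{r_j}\le\bar W_j/\sqrt{Lh}$. Cut the frame into odd and even blocks of $g$ cells, and apply Lemma 2(a) to $H_k=\sum_{j\in B_k}\|r_j\|_0$. This gives $\|\sum_jr_j\|_0\le C\kappa^{2-p}+o_P(1)$. As $\kappa$ is arbitrary, (20) follows.

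*Step 2: normality for all step functions.* Let $\Theta$ be the compact set of $\vartheta$ for which
$$
\frac2Q\sum_{l=1}^QK(\vartheta_l)\big[\vartheta_l^{j+k}\big]_{j,k=0}^q
$$
has smallest eigenvalue at least $1/(4M)$. At $\hat\vartheta$, this matrix is within $C/Q$ of $L^{-1}\int_IK(u)[u^{j+k}]\,ds$. By (3), $\hat\vartheta\in\Theta$ for large $Q$.

By (A3), $CG_\vartheta$ dominates a principal submatrix of the Kronecker product of this matrix with $[\int K(v)v^{j+k}dv]$. So the eigenvalues of $G_\vartheta$ are bounded above and away from zero, uniformly in $\vartheta\in\Theta$, $x$, $Q$ and the frame. The same holds for $\Omega_\vartheta$. To see this, use (A3) and the inequality $(\int\mathcal K\pi^2)^2\le\int\mathcal K^2\pi^2\int\pi^2$, where $\mathcal K$ is the product kernel, $\pi$ is a polynomial, and the integrals average over the pieces and over $|v|\le1$.

For $\vartheta\in\Theta$, define
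$$
Z_\vartheta(x)=\frac{\mathbf e'G_\vartheta^{-1}A_\vartheta}{(\mathbf e'G_\vartheta^{-1}\Omega_\vartheta G_\vartheta^{-1}\mathbf e)^{1/2}} .
$$
This equals $(Lh)^{-1/2}\sum_j\zeta_j$ for an array with $\sum_jE\zeta_j^2/(Lh)=1+O(h)$. Indeed, the diagonal terms sum to one, and (A2) bounds the pairs within a cell. Lemma 3(b) thus gives (19) with $Z_\vartheta$ in place of $Z_n$, for each fixed $\vartheta$ and uniformly over frames.

Now $Z_\vartheta$ is a linear combination of finitely many normalized sums over pieces, which do not depend on $\vartheta$. Its coefficients are Lipschitz in $\vartheta$, uniformly in $x$. By Lemma 3(a),
$$
\|Z_\vartheta-Z_{\vartheta'}\|_1\le\{C_Q+o_P(1)\}\,|\vartheta-\vartheta'| .
$$
A finite net in $\Theta$ makes the convergence uniform in $\vartheta$. Hence (19) holds for $Z_{\hat\vartheta}$ in the randomly selected frame.

*Step 3: comparison with $Z_n$.* By (20) and Markov's inequality, outside a set of $x$ of measure at most $CQ^{-1/8}+o_P(1)$,
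$$
|\hat A-A_{\hat\vartheta}|+|\hat G-G_{\hat\vartheta}|+|\hat\Omega-\Omega_{\hat\vartheta}|\le Q^{-1/4},\qquad|\hat A|\le Q^{1/8}. \tag{22}
$$
At such $x$, and for large $Q$, both $\hat G$ and $\hat G^{-1}$ are bounded. Consequently, for any vector $\beta^\circ$,
$$
|\bar\beta-\beta^\circ|\le C\max_{i:K_i>0}|m(t_i,X_i)-P_i'\beta^\circ|. \tag{23}
$$
Take $P_i'\beta^\circ\equiv m(t,x)$, and use $\hat\beta-\bar\beta=\hat G^{-1}\hat A/\sqrt{Lh}$. It follows that the residuals with $K_i>0$ differ from the errors by $o_P(1)$, uniformly in $i$ and in these $x$. The triangle inequality in (2) then gives
$$
\sqrt{Lh}\,\mathrm{se}(x)=(\mathbf e'\hat G^{-1}\hat\Omega\hat G^{-1}\mathbf e)^{1/2}+o_P(1). \tag{24}
$$
Together with (22), this shows that $\|Z_n-Z_{\hat\vartheta}\|_0\le CQ^{-1/8}+o_P(1)$. Letting $n\to\infty$ and then $Q\to\infty$ proves (19).

With $\beta^\circ=\beta$, (23) and (24) also give $|\bar\beta-\beta|/\mathrm{se}(x)\le C\sqrt{|I|h}\,(h_t+h)^{q+1}$ at the same $x$. So (19) holds with centring at $\beta$ under the additional conditions of the theorem.

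*Step 4: conclusion.* For a law with characteristic function $\phi$, consider
$$
\int|\phi(\theta)-e^{-\theta^2/2}|\,e^{-\theta^2}d\theta .
$$
By the theorems of Lévy and Pólya, the Kolmogorov distance to $\Phi$ tends to zero whenever this integral does. Taking $\psi_n=1$ in (19) and using dominated convergence therefore gives (5).

For (6), let $\psi_n(x)$ be the conjugate phase of $Ee^{\mathrm i\theta Z_n(x)}-e^{-\theta^2/2}$. Taking expectations in (19) gives
$$
\int_S\big|Ee^{\mathrm i\theta Z_n(x)}-e^{-\theta^2/2}\big|\,dx\to0 .
$$
Integrating against $e^{-\theta^2}d\theta$ shows that the integrand in (6) tends to zero in measure. It is bounded, so (6) follows. □

### A.4 Proof of Theorem 2

The argument is of the random index type of Anscombe (1952). Fix $x$ and $M$. Work on the event that $\nu_n\in[1/M,M]$ and, in case (b), that $\tau\le Mn$. Let $L$ be the power of two in $[4MN,8MN)$, and use the single frame $(d,d+2L]$. In case (a), take $d=\max(0,\lfloor d_n-N\rfloor)$ and $d^\circ=d_n$. In case (b), take $d=d^\circ=g\lceil\tau/g\rceil+g$, with $g$ as in A.2.

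In case (b), at most $2g+2$ cells of the window precede the frame. By Hölder's inequality, the sum of $\bar W_j(x)$ over these cells is at most
$$
(2g+2)^{1-1/p}\Big(\sum_{j\le3Mn}\bar W_j(x)^p\Big)^{1/p}=O_P\big(g^{1-1/p}(nh)^{1/p}\big)=o_P(\sqrt{Nh}).
$$
They therefore contribute $o_P(1)$ to $\hat A$, $\hat G$ and $\hat\Omega$. Since $g^{1-1/p}(nh)^{1/p}\ge g\sqrt h$, we also have $g=o(N)$.

In both cases, (7) and monotonicity show that $\sup_s|u(s)-u^\circ(s)|=o_P(1)$, where $u^\circ(s)$ is $(s-d^\circ)/(N\nu_n)-1$ truncated to $[-1,1]$. Apart from the cells just discarded, the window lies in the frame with probability tending to one. The variation of $u$ on each piece is at most $C/Q+o_P(1)$. Moreover $\hat\vartheta=\vartheta^\circ+o_P(1)$, where $\vartheta^\circ$ is a function of $\nu_n$ alone. Define $\Theta$ as in Step 2, with a sufficiently small eigenvalue bound depending on $M$. For large $Q$, both vectors lie in $\Theta$ with probability tending to one.

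For a nonrandom frame, (11) and Lemma 1 give the following, uniformly in its position:

- $E\max_j\bar W_j(x)\le C(Lh)^{1/p}$ and $E\sum_jr_j(x)\le C\kappa^{2-p}$.
- For each array of Step 1, the largest absolute partial sums on the $Q$ pieces have total expectation at most $C\sqrt{QLh}$.
- $Ee^{\mathrm i\theta Z_\vartheta(x)}\to e^{-\theta^2/2}$ for each $\vartheta\in\Theta$.

To handle the random frame in case (b), let $V_k$ be a function of the cells after $(k+1)g$ with $|V_k|\le1$, and let $\mathcal A\in\mathcal G_\tau$. The event $\mathcal A_k=\mathcal A\cap\{\lceil\tau/g\rceil=k\}$ belongs to $\mathcal G_{kg}$. By (9),
$$
\sum_{k\le\lceil Mn/g\rceil}|\operatorname{Cov}(1_{\mathcal A_k},V_k)|\le Cng^{-a-1}\to0. \tag{25}
$$
Thus the probability bounds that Markov's inequality gives from the first two items hold for the random frame, up to $o(1)$. The third item becomes $E[1_{\mathcal A}\{e^{\mathrm i\theta Z_\vartheta(x)}-e^{-\theta^2/2}\}]\to0$, uniformly over $\mathcal A\in\mathcal G_\tau$ contained in $\{\tau\le Mn\}$.

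Now evaluate (21) at $x$. Its first sum is at most $C\max_j\bar W_j(x)=o_P(\sqrt{Lh})$. Its second is at most $C/Q+o_P(1)$ times the total of the largest partial sums. Its third is bounded as before, and the bound on $\sum_jr_j(x)$ removes the truncation. The case $Q=1$ again bounds $\hat A$. So (22) holds at $x$, except on an event of probability $CQ^{-1/8}+o(1)$. Where it holds, Step 3 gives
$$
|Z_n(x)-Z_{\hat\vartheta}(x)|\le CQ^{-1/8}+o_P(1).
$$

For fixed $Q$, the map $\vartheta\mapsto Z_\vartheta(x)$ has Lipschitz constant $O_P(1)$. Replace $\hat\vartheta$ by the point of a fine finite net that is nearest to $\vartheta^\circ$. This point is nonrandom in case (a) and $\mathcal G_\tau$-measurable in case (b). By the third item and (25), the resulting statistic is asymptotically standard normal. Let the mesh tend to zero, then $Q\to\infty$, and then $M\to\infty$. This proves the first assertion.

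Under the further conditions, and up to terms $O(1/Q)+o_P(1)$,
$$
G_{\hat\vartheta}=(N\nu_n/L)\,f,\qquad \Omega_{\hat\vartheta}=(N\nu_n/L)\,R(K)^2\sigma^2f .
$$
With $\mathbf e=1$, (22) and (24) give $Nh\nu_n\,\mathrm{se}^2(x)\xrightarrow{p}R(K)^2\sigma^2/f$. This proves (8). □

### A.5 Proof of Theorem 3

Start with one *base* point at each $s_i=i$. Let the covariates be uniform on $S'$ and the errors standard normal, all independent. Use clocks of the form $T_n(s)=t+(s-s^*)/n$, which give admissible windows when $N\le s^*=O_P(n)$. For nonrandom $s^*$, Theorem 2(a) and its proof give
$$
Z_n(x)\xrightarrow{d}\mathrm N(0,1),\qquad Nh\,\mathrm{se}^2(x)\xrightarrow{p}R(K)^2|S'| .
$$

(a) There are $\lfloor n/(2N)\rfloor\to\infty$ disjoint windows of $2N$ cells in $(0,n]$. Their statistics at $x_0$ are independent, identically distributed and asymptotically standard normal. Let $s^*$ select the largest.

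(b) Pass to a subsequence on which $h\log(n/N)\ge2c>0$. For large $n$ there are at least $\lfloor e^{c/h}\rfloor$ disjoint windows. Among that many, select the one with the largest mean error $\bar\epsilon$. The asymptotics of Gaussian maxima give $\sqrt{Nh}\,\bar\epsilon\xrightarrow{p}\sqrt c$.

The window means are independent of the covariates and of the deviations from those means. Take an independent $\bar\epsilon'\sim\mathrm N(0,1/(2N))$. In the selected window, the variables $\epsilon_i-\bar\epsilon+\bar\epsilon'$ are then independent standard normal, and independent of the covariates. Adding back $\bar\epsilon-\bar\epsilon'$ shifts the estimator and leaves the residuals unchanged. Hence, at every $x$,
$$
Z_n(x)\xrightarrow{d}\mathrm N(b,1),\qquad b=\frac{\sqrt{c/|S'|}}{R(K)}>0 .
$$
This contradicts (6). After taking expectations, it also contradicts (5).

(c) Pass to a subsequence on which $\sqrt{N/h}\le Cn^{1/r}$. Put
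$$
\ell_0=\Big\lceil\min\big(n^{1/(a+1)},\sqrt{N/h}\big)\Big\rceil,\qquad b_0=\Big\lceil\sqrt{N/h}\,/\ell_0\Big\rceil .
$$
Then
$$
\ell_0b_0\asymp\sqrt{N/h},\qquad \ell_0=o(N),\qquad \ell_0^{a+1}\le Cn,\qquad \ell_0b_0^p\le Cn .
$$
Divide the cells into runs of length $\ell_0$. Independently of each other and of the base points, let runs be *active* with probability $\ell_0/n$. Each cell of an active run receives $b_0$ extra points with independent uniform covariates. The errors of all extra points in a run equal one symmetric random sign.

We check the conditions. Past and future at lag $k\ge\ell_0$ are independent. At smaller lags, they become independent once the extra points of a single run are deleted. The mixing coefficient is therefore at most $3\ell_0/n\le Ck^{-a}$, which gives (A1). The extra points add at most $C(\ell_0/n)b_0^p|J|$ and $C(\ell_0/n)b_0^2|J|^2$ to the two bounds in (A2). Condition (A3) follows from the symmetry of the signs and from $\ell_0b_0/n\le C$.

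Choose $y_0$ with $K(y_0)>0$. Let $s_0$ be the start of the first active run with positive sign after $2N$, and set $s^*=s_0-y_0N$. Then $N\le s^*=O_P(n)$, and $s^*$ is independent of the base points. The window contains this run. It meets another active run only with probability $O(N/n)\to0$.

At each $x$, the run adds to $\sum_iK_i\epsilon_i$ a sum of independent bounded nonnegative terms. Its mean is of exact order $\ell_0b_0h\asymp\sqrt{Nh}\to\infty$, so the ratio of the sum to its mean tends to one in probability. The run changes $\sum_iK_i$ and the weighted sum of squared residuals by only $o_P(Nh)$. Along a further subsequence, therefore, $Z_n(x)\xrightarrow{d}\mathrm N(b,1)$ for some $b>0$ and every $x\in S$. As in (b), both (5) and (6) fail. □
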